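# How Many Particles Does a Bayes-Adaptive POMDP Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bayes-Adaptive POMDP learns its model through a belief over Dirichlet count vectors. In practice this belief is replaced by $K$ sampled particles, an algorithm known in statistics as particle learning. The particles eventually share one ancestor, and it has been unclear what they learn after that. We determine the learning curve, jointly in $K$ and the number of episodes $n$, for identifiable episodic models under a fixed policy. It has a phase transition in the fraction $\lambda$ of missing information. Apart from a bias of order $1/K$, the error is of order $n^{-1/2}$ when $\lambda<1/2$, and $n^{-1/2}(n/K)^{\lambda-1/2}$ when $\lambda>1/2$ and $n\gg K$. Unless the bias vanishes, learning at the Bayesian rate therefore takes order $\sqrt n$ particles if less than half of the information is missing, and order $n$ otherwise. We also give a different pruning rule that tracks the whole posterior with polylogarithmically many count vectors.

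# 1 Introduction

An agent that sees neither its state nor its model must infer both from the same observations. The Bayes-Adaptive POMDP (BAPOMDP) of Ross, Chaib-draa and Pineau [1, 2] does this by making experience counts part of the hidden state. The exact belief grows without bound, so implementations keep only $K$ count vectors [1, 3]. This leaves two questions: (1) does the agent still learn the model, and how fast? (2) how much does the choice of pruning rule matter? The experiments in [1] suggest that it matters a great deal, since Monte Carlo sampling needed far more particles there than a value-directed rule.

Filters whose particles carry sufficient statistics are also standard in statistics [4, 5, 6], where their reliability is disputed [7, 8, 9]. The objection is that resampling leaves a single ancestral path, while the counts never forget that path. Existing theory mainly lets $K\to\infty$ with the data fixed. In that limit, path-based estimates of additive statistics have variance of order $n^2/K$ [10], which suggests a parameter error that stalls at $K^{-1/2}$. Non-asymptotic bounds that grow linearly in time [11] require a mixing hidden state, and counts do not mix. To our knowledge, no learning rate has been proved for the usual situation $n\gg K$.

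We show that the error does not stall at $K^{-1/2}$. The filter behaves like exact Bayesian inference for about $K$ episodes. It then behaves like a recursive EM algorithm until it reaches a floor of order $1/K$. We prove matching upper and lower bounds for this second phase. We then show that a pruning rule that preserves moments needs exponentially fewer particles.

Several ingredients come from earlier work. The fraction of missing information governs the speed of EM [12], and the threshold $1/2$ is known for recursive EM with step size $1/n$ [13, 14]. Particle genealogies are studied in [15, 16], using ideas from [17]. We use the unbiasedness of particle filters [18] and the change of measure behind particle MCMC [19]. Our pruning rule is a randomized form of recombination [20]. The main new step is an entropy inequality that keeps the interacting count vectors near the truth for all time.

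# 2 Bayes-Adaptive POMDP

Consider a finite POMDP with transition probabilities $T^{sas'}$ and observation probabilities $O^{s'az}$. Some of these distributions are known. The others, which may be shared between states, form a parameter $\theta$ in a product of simplices $\Theta$ of dimension $d$. We write a single vector $\phi$ for all transition and observation counts, $\mathrm{Dir}_\phi$ for the corresponding product of Dirichlet densities, and $\vartheta(\phi)$ for its mean. The prior is $\mathrm{Dir}_{\phi_0}$ with $\phi_0>0$.

A BAPOMDP belief $b$ is a distribution over pairs $(s,\phi)$. The update $\tau(b,a,z)$ moves each pair to each next state $s'$, increments the counts that were used, multiplies the weight by $T^{sas'}O^{s'az}$ evaluated at $\vartheta(\phi)$, and normalizes.

As in the experiments of [1], the state is redrawn from a known distribution $b_0$ at the start of every episode, and the counts are kept. Each episode has $\ell$ steps and follows the same policy, which may be randomized and may depend on the history within the episode. Let $y$ be the actions and observations of an episode and $u$ its hidden count increment. Let $p_\theta$ be the law of $y$. The data $y_1,y_2,\dots$ are drawn from $p=p_{\theta^*}$. We assume throughout:

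* **(A1)** $\theta^*$ is interior, and all observation probabilities of the true model are positive.
* **(A2)** $p_\theta=p$ only for $\theta=\theta^*$, and the Fisher information $I_{\rm obs}$ of $y$ at $\theta^*$ is nonsingular.

We write $\nu_n$ for the exact belief over counts after $n$ episodes, and $\nu(f)$ for the average of $f$ under $\nu$. The exact posterior density of $\theta$ is $\pi_n=\nu_n(\mathrm{Dir}_\phi)$.

# 3 Monte Carlo Belief Monitoring

## 3.1 The Filter

> **function** $MC(b,a,z,K)$
> Draw $K$ pairs $(s,\phi)$ independently from $\tau(b,a,z)$.
> **return** their empirical distribution

**Algorithm 3.1:** Monte Carlo Belief Update.

This is the Monte Carlo update of [1] with each parent weighted by the probability it gives to $z$, as is needed to recover $\tau$ when $K\to\infty$. It is also the rejection sampler of [3] and the resample-propagate step of [6].

Let $\eta_n$ be the empirical distribution of the $K$ count vectors after $n$ episodes. The next episode starts from $b_0\otimes\eta_n$. The filter's posterior density and its mean are
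$$\hat\pi_n=\eta_n(\mathrm{Dir}_\phi),\qquad \hat\theta_n=\eta_n(\vartheta).$$

## 3.2 Missing Information and Bias

Let $I_c$ be the Fisher information of an episode whose states are also observed.

**Definition 3.1.** *The fraction of missing information $\lambda\in[0,1)$ is the largest eigenvalue of $I-I_c^{-1}I_{\rm obs}$.*

Now run the filter for one episode on $y\sim p$, with its probabilities held fixed at $\theta$. We call this the *frozen filter*. Let $F_K(\theta)$ be the expected average count increment of its final particles, and let $F(\theta)=\sum_yp(y)E_\theta[u\mid y]$.

The frozen filter alternates smooth maps and multinomial sampling on the finite set of state paths. A second-order Taylor expansion at each of its $\ell$ steps gives
$$F_K(\theta)=F(\theta)+F^{(1)}(\theta)/K+O(K^{-3/2}) \tag{1}$$
uniformly near $\theta^*$, with $F^{(1)}$ smooth. The same expansion holds for each fixed $y$.

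**Definition 3.2.** *The bias vector is $\beta=I_{\rm obs}^{-1}\sum_iF_i^{(1)}(\theta^*)\,\nabla\log\theta_i|_{\theta^*}$, where $i$ ranges over the unknown probabilities.*

# 4 Counting the Particles: Theory and Algorithms

## 4.1 The Learning Curve

Define
$$R(n,K)=\frac1{\sqrt n}\times\begin{cases}1,& n\le K\text{ or }\lambda<1/2,\\ \sqrt{1+\log(n/K)},& n>K,\ \lambda=1/2,\\ (n/K)^{\lambda-1/2},& n>K,\ \lambda>1/2.\end{cases}$$
Constants below may depend on the true model, the prior and the policy, but not on $n$ or $K$.

**Theorem 4.1.** *(a) For every $\epsilon>0$ there is $C$ such that, for all $n,K\ge1$, with probability at least $1-\epsilon$,*
$$|\hat\theta_n-\theta^*-\beta/K|\le C\big(R(n,K)+K^{-3/2}\big).$$
*(b) There are $c,C>0$ such that, for all $K\ge C$ and $n\ge CK$, with probability at least $c$,*
$$|\hat\theta_n-\theta^*|\ge c\,R(n,K)-CK^{-3/2}.$$

*Proof.* See the appendix. We bound the filter's log-loss for all time, deduce that its counts have spread $O(\sqrt K)$, and solve the resulting recursion for their mean. □

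If $\beta\ne0$, the filter is thus inconsistent for every large fixed $K$. When $\lambda>1/2$, the number of particles matters well before this floor is reached: the error decays only as $K^{1/2-\lambda}n^{\lambda-1}$.

**Corollary 4.1.** *Let $\beta\ne0$ and $K=K_n\to\infty$. Then $\sqrt n(\hat\theta_n-\theta^*)$ is bounded in probability if and only if*
$$\liminf K_n/\sqrt n>0\quad(\text{when }\lambda<1/2),\qquad \liminf K_n/n>0\quad(\text{when }\lambda\ge1/2).$$

*Proof.* Sufficiency follows from (a). If the condition fails, then along a subsequence $K/n\to0$ and $\sqrt n(R+1/K)\to\infty$. The error is at least a constant times $R+1/K$ with probability bounded below. This follows from (a) when $KR$ is below a small constant, and from (b) otherwise. □

## 4.2 Accuracy of the Posterior

A Bayesian planner uses the width of the posterior as well as its mean. For this purpose the critical number of particles is $n$ as soon as any information is missing.

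**Theorem 4.2.** *Let $n,K\to\infty$. If $K/n\to\infty$, then $\int|\hat\pi_n-\pi_n|\to0$ in probability. If $K/n\to0$ and $\lambda>0$, then $\int|\hat\pi_n-\pi_n|$ exceeds a positive constant with probability tending to one.*

*Proof.* See the appendix. In the second case the filter becomes as confident as if it had seen the hidden states. □

## 4.3 Moment Matching

The Weighted Distance rule of [1] chooses particles for what they predict. Algorithm 4.1 follows that idea by preserving moments of the counts. It is applied after the exact update for each episode $n\ge n_*$. Before episode $n_*$ nothing is pruned.

> **function** $MM(\nu,n)$
> Keep the heaviest ball of radius $2\sqrt n\log n$ centered at a particle.
> **while** some nonzero change of the positive weights preserves all moments of $\phi$ of degree at most $\lceil\log^3n\rceil$ **do**
> &emsp;Move along it, in one of its two directions, until a weight vanishes. Choose the direction at random so that the expected weights are unchanged.
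> **end while**
> **return** the remaining particles, normalized

**Algorithm 4.1:** Moment Matching.

There are at most $2d$ counts, so $O(\log^{6d}n)$ particles remain. The number of arithmetic operations per episode is polynomial in that number.

**Theorem 4.3.** *For every $\epsilon>0$ there is $n_*$ such that, for every $n$, the posterior density of the Moment Matching filter is within $L^1$ distance $\epsilon$ of $\pi_n$ with probability at least $1-\epsilon$.*

*Proof.* See the appendix. The Dirichlet density is analytic in its counts. □

# 5 A Worked Example: Tiger

The tiger is behind either door with probability $1/2$. The agent listens $\ell$ times per episode and learns only from what it hears. The sensor is correct with probability $0.85$. This accuracy is known when the tiger is on the right, and it is the unknown $\theta$ when the tiger is on the left. Both assumptions hold, and $I_c=\ell/0.255$.

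| $\ell$ | $I_{\rm obs}$ | $\lambda$ | $R(n,K)$ for $n>K$ | bias |
|---|---|---|---|---|
| 1 | $1$ | $0.745$ | $K^{-0.245}n^{-0.255}$ | $\beta=0$ |
| 2 | $1/0.255$ | $1/2$ | $\sqrt{(1+\log(n/K))/n}$ | $\beta<0$ |
| 3 | $\approx7.015$ | $\approx0.404$ | $n^{-1/2}$ | $\beta<0$ |

To check the last column, let $q_j$ be the probability of "tiger left" after $j$ observations. Let $A_j$ and $B_j$ be the likelihoods of the remaining observations under left and right. The frozen filter estimates $q_\ell$ with first-order bias $-q_\ell(1-q_\ell)\,h(y)/K$, where
$$h(y)=\sum_{j=1}^{\ell-1}\frac{A_j-B_j}{q_jA_j+(1-q_j)B_j}.$$
Pairing each $y$ with its mirror image shows that $\beta$ is a negative multiple of
$$\sum_yp(y)\,q_\ell(1-q_\ell)\,(\#\text{left}-\#\text{right})\,h(y).$$
For $\ell=2,3$, constant sequences contribute positively. For $\ell=3$, the three sequences with two lefts have the same prefactor, and their values of $h$ sum to $4.2$.

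# 6 Conclusion

We have determined how fast the Monte Carlo BAPOMDP filter learns. Path degeneracy leaves it with a small bias, too much confidence, and a rate set by the fraction of missing information. Moment Matching shows that the count representation itself does not force these losses.

The analysis assumes bounded episodes, a fixed policy and an identifiable model. It does not cover the Most Probable and Weighted Distance rules themselves. Those rules, continuing tasks and policies that change with the belief remain open.

# Appendix: Theorems and Proofs

We first treat the exact posterior, then the filter, and then prove the three theorems.

The constants $c,C>0$ may change from line to line. Subscripts show any dependence on additional quantities. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\mathcal F_n$ for the data and particles of the first $n$ episodes. Only histories with $p(y)>0$ are considered.

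Choose affine coordinates on $\Theta$ in which $\theta^*=0$, $I_c=I$ and $I_{\rm obs}=J=I-\Lambda$, with $\Lambda$ diagonal. Let $\bar u=E[u]$. Its entries are positive, and $\vartheta(\bar u)=\theta^*$. Let $P$ be the derivative of $\vartheta$ at $\bar u$.

The point $\vartheta(x)$ maximizes $\sum_ix_i\log\theta_i$, where $\theta_i$ still denotes the $i$-th probability. Differentiating the first-order condition shows that $Pu$ is the complete-data score. Hence $P\bar u=0$, $E\,\mathrm{Cov}(Pu\mid y)=\Lambda$ and $J\beta=PF^{(1)}(0)$. With $\kappa(\theta)=\mathrm{KL}(p\,\|\,p_\theta)$, we have locally
$$\vartheta(x)=Px+O(|x-\bar u||Px|),\quad PF(\theta)=\Lambda\theta+O(|\theta|^2),\quad \kappa(\theta)=\tfrac12\theta^\top J\theta+O(|\theta|^3). \tag{2}$$
The first identity holds because, within each unknown distribution, $\vartheta(x)$ and $Px$ differ only by the ratio of the totals of $\bar u$ and $x$.

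Define
$$L_{m,n}(\theta)=\prod_{k=m+1}^n\frac{p_\theta(y_k)}{p(y_k)},\qquad Q_n=\int L_{0,n}\,\mathrm{Dir}_{\phi_0},\qquad \zeta_{m,n}=\sqrt{n-m}\,|\hat p_{m,n}-p|,$$
where $\hat p_{m,n}$ is the empirical law of $y_{m+1},\dots,y_n$. Put $\zeta_{n,n}=0$ and $\zeta_n=\zeta_{0,n}$. Hoeffding's inequality gives $\Pr(\zeta_{m,n}^2>x)\le Ce^{-cx}$. Its maximal form, applied on dyadic blocks, shows that for each $\rho>0$,
$$\sup_{m\ge1}\big(\zeta_m^2-\rho|\log(m/n)|\big)\ \text{ is bounded in probability, uniformly in }n. \tag{3}$$

## The exact posterior

Fix a compact interior neighborhood $\mathcal U$ of $\theta^*$, and let $\|g\|_{(m)}=\int|g|+m^{-d/2}\sup_{\mathcal U}|g|$. Stirling's formula gives $\|\mathrm{Dir}_\phi\|_{(m)}\le C$ whenever the entries of $\phi$ are bounded below and are $O(m)$.

**Lemma A.1.** *For all data:*

1. $L_{m,n}(\theta)\le\exp(C\zeta_{m,n}^2-c(n-m)|\theta|^2)$.
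2. $|\log(n^{d/2}Q_n)|\le C(1+\zeta_n^2)$ *for $n\ge1$.*
3. $\int|g|L_{m,n}\le C\|g\|_{(m)}(m/n)^{d/2}e^{C\zeta_{m,n}^2}$ *for $1\le m\le n$.*

*Proof.* We have $\log L_{m,n}=(n-m)[\mathrm{KL}(\hat p\|p)-\mathrm{KL}(\hat p\|p_\theta)]$. Assumption (A2) and compactness give $|p_\theta-p|\ge c|\theta|$, so Pinsker's inequality yields (1).

Integrating (1) gives the upper bound in (2). For the lower bound, note that $\log L_{0,n}\ge-C(1+\zeta_n)$ on $|\theta|\le c/\sqrt n$.

For (3), use the supremum of $L_{m,n}$ if $n\le2m$. Otherwise use (1) separately on $\mathcal U$ and on its complement. □

The next lemma is the source of stability. It is essential that the exponent $\alpha$ exceeds one.

**Lemma A.2.** *There are $\alpha>1$ and $\delta,c_0>0$ such that*
$$H_n(\phi)=\mathbf 1\{|\phi/n-\bar u|\le\delta\}\,e^{\alpha n\kappa(\vartheta(\phi))}+e^{c_0|\phi-n\bar u|^2/n}$$
*satisfies $\nu_n(H_n)\le Ce^{C\zeta_n^2}$ for all data and all $n\ge1$.*

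*Proof.* To sample from $\nu_n$, draw $\theta\sim\pi_n$, draw independent increments $u_k$ from their laws given $(\theta,y_k)$, and set $\phi=\phi_0+\sum_ku_k$. Given $\theta$, the mean of $\phi$ is within $C(1+n|\theta|+\sqrt n\zeta_n)$ of $n\bar u$. Hoeffding's inequality and Lemma A.1 therefore bound the second term of $H_n$ if $c_0$ is small.

For the first term, fix $\alpha>1$ with $\alpha\lambda<1$. Take $\rho$ small, and then $\delta$ much smaller than $\rho$. The claim is immediate if $n<\rho^{-2}$ or $\zeta_n>\rho\sqrt n$, so suppose neither holds. The event $|\theta|>\rho$ contributes at most
$$Cn^{d/2}\exp(C\zeta_n^2-c\rho^2n+C\delta^2n)\le C_\rho e^{C\zeta_n^2}.$$

For $|\theta|\le\rho$, put $h=\sqrt n\,\theta$ and $G=n^{-1/2}\sum_kP(u_k-E_\theta[u\mid y_k])$. By (2),
$$P\phi/\sqrt n=\Lambda h+G+O(\rho|h|+\zeta_n+1).$$
For each diagonal entry $\lambda_j$ of $\Lambda$, convexity gives
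$$(1-\lambda_j)(\lambda_jh_j+G_j)^2\le\lambda_j(1-\lambda_j)h_j^2+G_j^2.$$
So when $|\phi/n-\bar u|\le\delta$, we have $|G|\le C\rho\sqrt n$ and
$$2n\kappa(\vartheta(\phi))\le\lambda\,h^\top Jh+|G|^2+C\rho(|h|^2+|G|^2)+C_\rho(1+\zeta_n^2). \tag{4}$$

By Taylor's formula and Lemma A.1(2), the posterior density of $h$ in this region is at most
$$\exp\big(-\tfrac12h^\top Jh+C\rho|h|^2+C_\rho(1+\zeta_n^2)\big).$$
Given $\theta$, the covariance of $G$ is at most $(\lambda+C\rho)I$. Bernstein's inequality, applied along a $\rho$-net of the unit sphere, gives
$$\Pr(|G|\ge x\mid\theta)\le C_\rho e^{-x^2/(2(\lambda+C\rho))}\quad\text{for }x\le C\rho\sqrt n.$$
Multiply (4) by $\alpha/2$ and exponentiate. Since $\alpha\lambda<1$, the integrals over $G$ and over $h$ are both bounded when $\rho$ is small. □

We take $\delta\le\frac12\min_i\bar u_i$, and call $\eta_n$ *regular* if every particle satisfies $|\phi/n-\bar u|\le\delta$.

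## The filter

Let $\hat w_n$ be the product of the filter's predictive probabilities for the actions and observations of episode $n$. Define
$$r_n=\hat w_n/p(y_n),\qquad \hat Q_n=r_1\cdots r_n,\qquad D_n=\log(Q_n/\hat Q_n).$$

We use the following standard martingale [18]. Fix the data and a function $f$ of the final particle, which may also depend on its ancestors. For a particle at step $t$, let $h_t$ be the exact BAPOMDP expectation, from that particle, of $f$ times the indicator of the remaining data. The average of $h_t$ over the particles, multiplied by the predictive probabilities so far, is a martingale. Each increment is that product of probabilities times the centered average of $K$ conditionally independent values of $h_t$. In particular,
$$E[\hat Q_n\eta_n(f)\mid\text{data}]=Q_n\nu_n(f). \tag{5}$$
The same holds when the filter starts from any given set of particles.

**Lemma A.3.** *For every $\epsilon>0$ there is $\epsilon'>0$ such that, if $n\le\epsilon'K$ and $0\le f\le1$, then*
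$$\Pr\big(|\hat Q_n\eta_n(f)/Q_n-\nu_n(f)|>\epsilon\big)\le\epsilon.$$

*Proof.* Fix the data. Divide the martingale by the prior probability of the data, and call the result $Y^f_t$. At a step $t$ of episode $m$, we have $h_t\le\sup_\phi\Pr(y_{m+1},\dots,y_n\mid\phi)$, where $\phi$ ranges over counts reachable in $m$ episodes. The product of predictive probabilities has expectation at most the prior probability of $y_1,\dots,y_{m-1}$.

Stop when $Y^1$ first exceeds $2$. Using $h_t^2\le h_t\sup h_t$ and $Y^f\le Y^1$, the stopped increment of $Y^f$ at step $t$ has second moment at most $2B_m/K$, where
$$B_m=\frac{Q_{m-1}\sup_\phi\int\mathrm{Dir}_\phi L_{m,n}}{p(y_m)\,Q_n}\le C\exp\big(C(\zeta_{m-1}^2+\zeta_{m,n}^2+\zeta_n^2)\big)$$
by Lemma A.1. Apply (3) to the data and to their reversal. This gives
$$B_m\le X\,(n/m)^{1/4}\big(n/(n-m+1)\big)^{1/4}$$
with $X$ bounded in probability. Given the data, the stopped martingales therefore have variance at most $CXn/K$. Chebyshev's inequality for $Y^1$ bounds the probability of stopping, and for $Y^f$ it gives the claim. □

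We describe the particles by their mean, spread and distance from the truth:
$$\bar\phi_n=\eta_n(\phi),\qquad\sigma_n=\eta_n(|\phi-\bar\phi_n|^4)^{1/4},\qquad e_n=\eta_n(|\phi/n-\bar u|^4)^{1/4}.$$

**Lemma A.4.** *Condition on $\mathcal F_n$ and suppose $\eta_n$ is regular. Write $r=r_{n+1}$, $y=y_{n+1}$ and $\Delta=\bar\phi_{n+1}-\bar\phi_n$, and omit the index $n$ elsewhere. Then $c\le r\le C$, $Er=1$, and:*

1. $E(r-1)^2\le C(e^2+n^{-2}+K^{-1})$ *and* $E[-\log r]\le\eta(\kappa\circ\vartheta)+C/n+C/K$.
2. $\|\Delta\|_4\le C(1+\sigma/\sqrt K+\sigma^2/n)$.
3. $E[\Delta\mid y]=E_{\theta^*}[u\mid y]+O(e+K^{-1}+(1+\sigma^2)/n)$.
4. $E\Delta=F_K(\vartheta(\bar\phi))+O\big(\frac{1+\sigma}n+\frac{\sigma^2}n(e+n^{-1}+K^{-1/2})\big)$.

*Proof.* By (A1) and regularity, all nonzero one-step weights and all normalizers are bounded below. The logarithms of these weights are $C/n$-Lipschitz in $\phi$.

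Let $w_y(\phi)=\int p_\theta(y)\mathrm{Dir}_\phi$, so that $w_y(\phi)=p_{\vartheta(\phi)}(y)+O(1/n)$. The martingale for one episode gives $E[\hat w\mid y]=\eta(w_y)$ and $\mathrm{Var}(\hat w\mid y)\le\ell/K$. The statements about $r$ follow, using convexity of KL for the last inequality in (1).

Write $\Delta=\Gamma+\Gamma'$. Here $\Gamma$ is the average, over the final particles, of $\phi-\bar\phi$ at their ancestors in $\eta$, and $\Gamma'$ is their average count increment.

*The increment.* The term $\Gamma'$ is bounded. Couple the state paths of the particles, step by step, with those of the frozen filter at $\vartheta(\bar\phi)$. The expected fraction of mismatches after a step is at most $C$ times the previous one, plus $C(1+\sigma)/n$. So for each $y$ the two expected increments differ by $O((1+\sigma)/n)$.

*The size of $\Gamma$.* Given $y$, the variable $\hat w\Gamma$ ends a martingale that starts at $\eta(w_y\cdot(\phi-\bar\phi))=O(\sigma^2/n)$. The weights are bounded above and below, so each of its $\ell$ increments has $L^4$ norm $O(\sigma/\sqrt K)$. This proves (2).

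*The mean of $\Gamma$.* Label the particles of $\eta$ as $\phi^1,\dots,\phi^K$. Let $k_j$ be the label of the parent of the $j$-th particle drawn at the first step. Let $\mathcal N_j$ count that particle and all its descendants in the episode, and let $\mathcal N_j'$ count those at the last step. Then
$$\Gamma=K^{-1}\sum_j\mathcal N'_j\,(\phi^{k_j}-\bar\phi).$$
Each generation of a family is conditionally binomial, with mean at most $C$ times the size of the previous one. Hence $E[e^{t\mathcal N_j}\mid y]\le C_t$ for every $t$.

Condition on $y$, on all states, on all later parent indices, and on all labels except $k_j$. The joint probability of these variables is a product of one-step weights divided by the $K$-th powers of the normalizers. Change $k_j$ from $k$ to $k'$, and put $\varepsilon=|\phi^k-\phi^{k'}|/n$. At most $\mathcal N_j$ weights change, each by a factor $e^{O(\varepsilon)}$. Each normalizer changes by a factor $e^{O(\mathcal N_j\varepsilon/K)}$. So the conditional density $q$ of $k_j$, relative to the uniform law, satisfies
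$$q\le e^{C\mathcal N_j},\qquad|q(k)-q(k')|\le e^{C\mathcal N_j}\varepsilon,$$
and $r$ changes by $O(\mathcal N_j\varepsilon/K)$.

Let $\Psi$ be either $1$ or $1-r$. Since $\phi^k-\bar\phi$ has mean zero under the uniform law, the conditional expectation of $\Psi\cdot(\phi^{k_j}-\bar\phi)$ is
$$\frac1{2K^2}\sum_{k,k'}\big(q\Psi(k)-q\Psi(k')\big)(\phi^k-\phi^{k'})=O\Big(e^{C\mathcal N_j}\big(|\Psi|+K^{-1}\big)\frac{\sigma^2}n\Big).$$
Taking $\Psi=1$ gives $E[\Gamma\mid y]=O(\sigma^2/n)$, and (3) follows.

Finally, (5) and $\sum_yw_y=1$ give $E[r\Gamma]=0$, so $E\Gamma=E[(1-r)\Gamma]$. Take $\Psi=1-r$ and use Cauchy–Schwarz and (1). This proves (4). □

Divide the episodes into windows $[jN,(j+1)N)$, where $N=13K$. Given an integer $M\ge2$ and a constant $C_0$, let $\omega$ be the first $n\ge MN$ at which one of the following happens:

* $\eta_n$ is not regular;
* $D_n>C_0n/K$;
* the sum of $e_k^2$ over the times $k\le n$ in the current window exceeds $C_0$.

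**Lemma A.5.** *There is a choice of $C_0$ with the following property. For every $\epsilon>0$, all sufficiently large $M$, and all $K\ge K_0(\epsilon,M)$:*

1. $\Pr(\omega<\infty)\le\epsilon$.
2. $\Pr(ne_n^2>C_{\epsilon,M})\le\epsilon$ *for each $n\le2MN$.*
3. $\|e_n\mathbf 1\{n<\omega\}\|_q\le C_qK^{-1/2}$ *for $n\ge MN$ and $q<\infty$.*

*Proof.* By (5), Markov's inequality and Lemma A.2,
$$1+\log\eta_n(H_n)\le D_n+W_n,\qquad\text{where }W_n\ge1,\quad\Pr(W_n>x)\le Ce^{-cx}.$$
For any $X\ge0$ we have $\eta(X^2)^{1/2}\le C(1+\log\eta(e^X))$. Therefore
$$ne_n^2\le C(D_n+W_n),\qquad c_0\,n\max_k|\phi^k/n-\bar u|^2\le D_n+W_n+\log K. \tag{6}$$
This proves (3). If $\eta_n$ is regular, Jensen's inequality also gives
$$\eta_n(\kappa\circ\vartheta)\le\frac{D_n+W_n}{\alpha n}. \tag{7}$$
Thus the loss already incurred bounds the loss in the next episode. We now solve this inequality. We exclude finitely many events, each of probability a small multiple of $\epsilon$.

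By Lemma A.3, there is $n_0=\lfloor\epsilon'K\rfloor$ such that, for each $n\le n_0$, we have $D_n\le1$ outside such an event.

While the particles are regular, $r$ is bounded above and below and has mean one. Hence $E(\log r)^2\le C\,E[-\log r]$, and for small $t>0$,
$$Er^{-t}\le\exp\big(t(1+Ct)E[-\log r]\big).$$
Fix $t$ so that $\chi=(1+Ct)/\alpha<1$. Apply the maximal inequality for nonnegative supermartingales, Lemma A.4(1), inequality (7) and Lemma A.1(2). Simultaneously for all $n\ge n_0$, up to and including the first irregular time from $n_0$ on,
$$D_n\le C_\epsilon+C(\zeta_n^2+\zeta_{n_0}^2)+\sum_{k=n_0}^{n-1}\Big(\frac{\chi D_k+CW_k}k+\frac CK\Big).$$

Fix $\chi'\in(\chi,1)$. By (3), $\sup_{n\ge n_0}(n_0/n)^{\chi'}\zeta_n^2$ is bounded in probability. The sum $\sum_{k\ge n_0}(n_0/k)^{\chi'}W_k/k$ has bounded mean. So
$$D_n\le C_\epsilon(n/n_0)^{\chi'}+Cn/K+\chi\sum_{k=n_0}^{n-1}D_k/k.$$
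Since $\sum_{k\le n}k^{\chi'-1}\le n^{\chi'}/\chi'$, induction gives, with new constants,
$$D_n\le C_\epsilon(n/n_0)^{\chi'}+Cn/K. \tag{8}$$

For large $K$ we may also assume $W_n\le\sqrt n$ for all $n\ge n_0$. Then (6) and (8) show that there is no first irregular time. So (8) holds for all $n\ge n_0$, and (2) follows from (6).

For large $M$, (8) gives $D_n\le(C+1)n/K$ for all $n\ge MN$, with $C$ independent of $\epsilon$. By (6), the sum of $e_k^2$ over window $j\ge M$ is then at most $C(1+\bar W_j/j)$, where $\bar W_j$ is the average of $W_k$ over that window. Since $\sum_{j\ge M}\Pr(\bar W_j>j)\le C/M$, claim (1) follows. □

**Lemma A.6.** *For $n\ge2MN$ and $q<\infty$, we have $\|\sigma_n\mathbf 1\{n<\omega\}\|_q\le C_q\sqrt K$.*

*Proof.* Start at the beginning $k\ge MN$ of a window, with $k<\omega$. Let $\tilde P$ be the law with density $r_{k+1}r_{k+2}\cdots$ relative to the true law. Under $\tilde P$, each observation is drawn from the filter's own prediction. By Lemma A.4(1) and the definition of $\omega$, the density over $j$ windows, stopped at $\omega$, has moments of order $2$ and $-1$ at most $e^{Cj}$.

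*Coalescence.* Group the particles into families by their ancestor at time $k$. First consider pure multinomial resampling from family frequencies $(x_i)$. The probability that one family remains after $t$ rounds is $E\sum_ix_i^{\mathcal A_{t-1}}$, where $\mathcal A_{t-1}$ is the number of distinct ancestors $t-1$ rounds back. This is convex in $(x_i)$.

Under $\tilde P$, each Bayes update preserves the expected family frequencies. By Jensen's inequality and induction, inserting these updates can only increase the probability that one family remains.

In pure resampling, $a\ge2$ lineages have at most $a-a(a-1)/(3K)$ distinct parents in expectation. So $1/\mathcal A$ grows by at least $1/(6K)$ per round in expectation until $\mathcal A=1$. The expected time to reach one ancestor is thus at most $6K$. Hence, under $\tilde P$, a single family remains at the end of the window with probability at least $1/2$.

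By Cauchy–Schwarz, under the true law, either this happens or $\omega$ occurs by the end of the window, with conditional probability at least some $c>0$. So the probability that $j$ given consecutive windows pass with neither event is at most $(1-c)^j$.

*Displacement.* Let $m=n-k\le k$, with $m\le(j+1)N$. For a particle $\phi$ at time $n$ with ancestor $\phi'$ at time $k$, set
$$V=\phi-\phi'-m\,E_{\vartheta(\phi')}[u].$$
By (5), under $\tilde P$ a uniformly chosen line of descent has the exact BAPOMDP law. That is, one draws $\theta\sim\mathrm{Dir}_{\phi'}$ and adds $m$ independent increments. The deviation $\theta-\vartheta(\phi')$ is sub-Gaussian at scale $k^{-1/2}$, by Azuma's inequality for the Pólya urn. So $V$ is sub-Gaussian at scale $\sqrt m+m/\sqrt k\le2\sqrt m$.

Thus $X=\eta_n(e^{c|V|^2/m})$ has $\tilde EX\le C$. Cauchy–Schwarz gives $E[\mathbf 1\{n<\omega\}X^{1/2}]\le e^{Cj}$, and therefore
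$$\big\|\mathbf 1\{n<\omega\}\,\eta_n(|V|^4)^{1/4}\big\|_{2q}\le C_q\,j\sqrt K.$$

*Conclusion.* Look back from $n$ through the last $j_0=\lfloor n/(3N)\rfloor$ complete windows. If a single family remained in the $j$-th of them, all particles at time $n$ share an ancestor at its start. Then $\sigma_n\le2\eta_n(|V|^4)^{1/4}$. If this happened in none of them, use $\sigma_n\le2ne_n$, which has $L^{2q}$ norm at most $C_qj_0\sqrt K$ on $\{n<\omega\}$. Summing over the most recent such window, Hölder's inequality bounds the required norm by
$$C_q\sqrt K\sum_{j\ge1}j(1-c)^{(j-1)/(2q)}.\qquad\square$$

## Proof of Theorem 4.1

Write $R=R(n,K)$. Choose $M$ as in Lemma A.5, and let $n_1=2MN$. Claim (a) is trivial for bounded $K$. For $n\le n_1$ it follows from Lemma A.5(2), because $|\hat\theta_n|\le Ce_n$.

For $n\ge n_1$, put $X_n=P\bar\phi_n/n$ and $U_n=n(X_n-\beta/K)$. Combine (1), (2) and Lemmas A.4–A.6. On $\{n<\omega\}$,
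$$U_{n+1}=(I+\Lambda/n)U_n+\xi_{n+1}+\rho_n+\rho'_n. \tag{9}$$
The last three terms are set to zero when $n\ge\omega$. The $\xi_n$ are martingale differences, and
$$\|\xi_{n+1}\|_4\le C,\qquad\|\rho_n\|_2\le C(\sqrt K/n+K^{-3/2}),\qquad|\rho_n'|\le Ce_n|X_n|.$$
These constants do not depend on $M$ or $\epsilon$.

The product of the matrices in (9) from time $k$ to time $n$ has norm of order $(n/k)^\lambda$. Unfolding the recurrence gives, on $\{n<\omega\}$,
$$X_n-\beta/K=Y_0+Y_1+Y_2+Y_3,$$
where the four terms come from $U_{n_1}\mathbf 1\{n_1<\omega\}$, $\xi$, $\rho$ and $\rho'$. Let
$$s_n^2=n^{-2}\sum_{k=n_1}^{n-1}(n/k)^{2\lambda}.$$
Then $s_n\le CR$, and $s_n\ge c_MR$ when $n\ge2n_1$. Lemma A.5(3), Burkholder's inequality and Cauchy–Schwarz give, respectively,
$$\|Y_0\|_2\le CK^{-1/2}(n_1/n)^{1-\lambda}\le C_MR,\qquad\|Y_1\|_4\le Cs_n,\qquad\|Y_2\|_2\le C\big(s_n/\sqrt M+K^{-3/2}\big).$$

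Since $|X_k|\le Ce_k$, we first get $\|Y_3\|_2\le C/K$. Hence $\|X_n\mathbf 1\{n<\omega\}\|_2\le C_M(R+1/K)$. Substitute this into the bound on $\rho'_k$. The sequence $k^{1-\lambda}R(k,K)$ is nondecreasing for $k\ge K$, so
$$\|Y_3\|_1\le C_M\big(K^{-1/2}R\log n+K^{-3/2}\big)\le C_M\big(K^{-1/4}R+K^{-3/2}\big). \tag{10}$$
The last step uses that $R\log n\le C/K$ when $\log n>K^{1/4}$.

By (2), $|\hat\theta_n-X_n|\le Ce_n(|X_n|+\sigma_n/n)$ on $\{n<\omega\}$. So this difference also satisfies the final bound in (10). Markov's inequality and $\Pr(\omega<\infty)\le\epsilon$ now prove (a).

For (b), let $v$ be a unit eigenvector of $\Lambda$ with eigenvalue $\lambda$. The variable $v^\top PE_{\theta^*}[u\mid y]$ has variance $1-\lambda$. By Lemma A.4(3),
$$\|v^\top\xi_{k+1}\|_2\ge\sqrt{(1-\lambda)\Pr(k<\omega)}-C(K^{-1/2}+1/M)\ge c,$$
provided $\epsilon\le1/2$ and $M,K$ are large. Hence $\|v^\top Y_1\|_2\ge cs_n$.

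Let $Y_1'$ be a conditionally independent copy of $Y_1$ given $\mathcal F_{n_1}$. Apply the Paley–Zygmund inequality to $v^\top(Y_1-Y_1')$. Since $Y_0$ is $\mathcal F_{n_1}$-measurable, we obtain
$$\Pr\big(|v^\top(\beta/K+Y_0+Y_1)|\ge c_1s_n\big)\ge c_1,$$
with $c_1>0$ independent of $M$ and $\epsilon$.

Take $\epsilon=c_1/4$, then $M$ large, then $K$ large, and let $n\ge2n_1$. Outside an event of probability $c_1/4$, the remaining error terms total at most $c_1s_n/2+C_MK^{-3/2}$ on $\{n<\omega\}$. This proves (b) with probability at least $c_1/2$. □

## Proof of Theorem 4.2

Suppose $K/n\to\infty$. Apply Lemma A.3 to $f=1$ and to $f(\phi)=\mathrm{Dir}_\phi(\theta)/(Cn^{d/2})$. By boundedness, $n^{-d/2}E|\hat\pi_n(\theta)-\pi_n(\theta)|\to0$ uniformly on $\mathcal U$. So the $L^1$ distance on each ball $|\theta|\le x/\sqrt n$ tends to zero. By Lemma A.1, the mass of $\pi_n$ outside this ball is small in probability when $x$ is large. This proves the first claim.

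Suppose $K/n\to0$. Lemmas A.5 and A.6 show that, in probability, $\eta_n$ is regular, $e_n\to0$ and $\sigma_n/\sqrt n\to0$. By the central limit theorem for Dirichlet laws, $\sqrt n(\theta-\vartheta(\bar\phi_n))$ is asymptotically standard normal under $\hat\pi_n$.

By the Bernstein–von Mises theorem [21, Theorem 10.1], $\pi_n$ approaches in total variation a normal law with covariance $J^{-1}/n$. Let $G$ be a standard normal variable. The slab $|v^\top(\theta-\vartheta(\bar\phi_n))|\le n^{-1/2}$ has limiting mass $\Pr(|G|\le1)$ under $\hat\pi_n$. Under $\pi_n$ its mass is at most $\Pr(|G|\le\sqrt{1-\lambda})+o_P(1)$. □

## Proof of Theorem 4.3

Run the algorithm without normalizing, and divide the weights by $p(y_m)$ in episode $m$. Let $\mu_m^-$ and $\mu_m$ be the weighted particles before and after pruning, and let $g_m^-$ and $g_m$ be their Dirichlet mixtures. An exact update multiplies the mixture by $L_{m-1,m}$, so
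$$g_n-Q_n\pi_n=\sum_{m=n_*}^n(g_m-g_m^-)L_{m,n}.$$

Condition on the data. Pruning never increases an expected weight, so $E\mu_m^-\le Q_m\nu_m$. Let $B$ be the ball of radius $\sqrt m\log m$ around $m\bar u$. By Lemma A.2,
$$E\mu_m^-(B^c)\le CQ_me^{C\zeta_m^2-c\log^2m}.$$
The deleted mass is at most $\mu_m^-(B^c)$. If the retained ball misses $B$, so is the retained mass, and then $\|g_m-g_m^-\|_{(m)}\le C\mu_m^-(B^c)$.

Otherwise the center $\phi^c$ of the retained ball is within $3\sqrt m\log m$ of $m\bar u$. The product formula for the Gamma function gives
$$\Gamma(x)e^{-t^2/x}\le|\Gamma(x+it)|\le\Gamma(x)\quad\text{for }x\ge1.$$
So for large $m$, each retained $\phi$ and each complex $|z|\le2$,
$$\|\mathrm{Dir}_{\phi^c+z(\phi-\phi^c)}\|_{(m)}\le Ce^{C\log^2m}.$$
By Cauchy's estimates, $\mathrm{Dir}_\phi$ differs from its Taylor polynomial in $\phi$ of degree $\lceil\log^3m\rceil$ by at most $Ce^{C\log^2m}2^{-\log^3m}$ in this norm. Matching moments preserves the integral of that polynomial.

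In both cases, then,
$$E\|g_m-g_m^-\|_{(m)}\le CQ_me^{C\zeta_m^2-c\log^2m}.$$
Lemma A.1 now gives
$$E\Big[\int|g_n/Q_n-\pi_n|\ \Big|\ \text{data}\Big]\le C\sum_{m=n_*}^n\exp\big(C(\zeta_m^2+\zeta_{m,n}^2+\zeta_n^2)-c\log^2m\big).$$
By a union bound, with probability at least $1-\epsilon/2$, the three squares are at most $C\log(m/\epsilon)$ for every $m$ in the sum. The sum then tends to zero as $n_*\to\infty$, uniformly in $n$. Markov's inequality completes the proof, since normalizing $g_n$ at most doubles the $L^1$ error. □

# References

[1] S. Ross, B. Chaib-draa, and J. Pineau. Bayes-Adaptive POMDPs. In *NIPS*, 2007. Extended version: McGill University, SOCS-TR-2007.6.

[2] S. Ross, J. Pineau, B. Chaib-draa, and P. Kreitmann. A Bayesian approach for learning and planning in partially observable Markov decision processes. *JMLR*, 12, 2011.

[3] S. Katt, F. A. Oliehoek, and C. Amato. Learning in POMDPs with Monte Carlo tree search. In *ICML*, 2017.

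[4] G. Storvik. Particle filters for state-space models with the presence of unknown static parameters. *IEEE Trans. Signal Processing*, 50, 2002.

[5] P. Fearnhead. Markov chain Monte Carlo, sufficient statistics, and particle filters. *J. Comput. Graph. Statist.*, 11, 2002.

[6] C. Carvalho, M. Johannes, H. Lopes, and N. Polson. Particle learning and smoothing. *Statistical Science*, 25, 2010.

[7] N. Chopin, A. Iacobucci, J.-M. Marin, K. Mengersen, C. Robert, R. Ryder, and C. Schäfer. On particle learning. arXiv preprint, 2010.

[8] N. Kantas, A. Doucet, S. Singh, J. Maciejowski, and N. Chopin. On particle methods for parameter estimation in state-space models. *Statistical Science*, 30, 2015.

[9] P. Fearnhead and H. R. Künsch. Particle filters and data assimilation. arXiv:1709.04196, 2017.

[10] G. Poyiadjis, A. Doucet, and S. Singh. Particle approximations of the score and observed information matrix in state space models with application to parameter estimation. *Biometrika*, 98, 2011.

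[11] F. Cérou, P. Del Moral, and A. Guyader. A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Ann. Inst. H. Poincaré Probab. Statist.*, 47, 2011.

[12] A. Dempster, N. Laird, and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 39, 1977.

[13] D. M. Titterington. Recursive parameter estimation using incomplete data. *JRSS B*, 46, 1984.

[14] O. Cappé and E. Moulines. On-line expectation-maximization algorithm for latent data models. *JRSS B*, 71, 2009.

[15] P. Jacob, L. Murray, and S. Rubenthaler. Path storage in the particle filter. *Statistics and Computing*, 25, 2015.

[16] J. Koskela, P. Jenkins, A. Johansen, and D. Spanò. Asymptotic genealogies of interacting particle systems with an application to sequential Monte Carlo. *Annals of Statistics*, 48, 2020.

[17] J. F. C. Kingman. On the genealogy of large populations. *J. Applied Probability*, 19A, 1982.

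[18] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[19] C. Andrieu, A. Doucet, and R. Holenstein. Particle Markov chain Monte Carlo methods. *JRSS B*, 72, 2010.

[20] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability*, 22, 2012.

[21] A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
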